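\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{objective}{Objective}
\DeclareMathOperator{\diag}{diag}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LR}{\mathcal{L}_R}
\newcommand{\nom}{\text{nom}}
\newcommand{\rf}{\text{ref}}
\newcommand{\inj}{\text{inj}}
\newcommand{\dr}{\text{droop}}
\newcommand{\avg}{\text{avg}}
\newcommand{\ac}{\text{ac}}

\title{A Sharp Large-Signal Stability Condition for Primary Frequency Control through Multi-Terminal HVDC Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a decentralized droop controller that shares primary frequency reserves through a multi-terminal HVDC grid. The controller is known to be stabilizing for all positive gains when the power-current relation of the converters is linearized. We keep the exact relation and allow arbitrary networks of RLC line sections. For instantaneous, lossless converters and aggregated AC areas, we show that an equilibrium attracts all states with positive converter voltages and frequencies above an explicit floor if and only if one local inequality holds at each converter. The floor cannot be lowered. Convergence persists under converter current limits, given an explicit current margin at the equilibrium. For lossless multi-machine AC areas without current limits, a related inequality yields an explicit region of attraction. Finally, we bound the static errors of the aggregated nonlinear model for nonuniform gains.
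\end{abstract}

\section{Introduction}

A multi-terminal high-voltage direct current (MTDC) grid allows asynchronous AC areas to support each other after a loss of generation. If each converter reacts to its own AC frequency and DC voltage, an imbalance in one area shifts the DC voltages, and the other areas respond without communication. This support matters most after large disturbances, when linear models are least reliable. In particular, a converter that draws a prescribed power from the DC grid draws more current as its voltage falls, which can make the voltage collapse.

Andreasson, Wiget, Dimarogonas, Johansson and Andersson \cite{source} proved that such a controller is globally asymptotically stabilizing for all positive gains, and bounded its static errors for uniform gains. Their model has resistive lines, and replaces the converter relation $P=VI$ by $P=V^\nom I$. In \cite{journal}, the same authors treat secondary control, $\pi$-link lines and linearized multi-machine areas, under the same approximation. Watson and Lestas \cite{watson} prove local convergence for another converter controller with nonlinear AC power flows, but also identify DC currents with powers. Grid-forming converter controllers are analyzed in \cite{subotic}, and in \cite{tayyebi}, where almost global stability is obtained.

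The exact relation $P=VI$ has been studied for DC grids without AC frequency dynamics. Zonetti, Ortega and Schiffer \cite{zonetti} give necessary conditions for the existence of equilibria and an eigenvalue test for local stability. Sanchez et al.\ \cite{sanchez} give sufficient conditions for existence, uniqueness and stability. The equilibria of grids with constant power devices, and their long-term voltage stability, are characterized in \cite{matveev,jeeninga}. We know of no earlier necessary and sufficient condition for large-signal stability of the loop formed by the AC areas, the droop-controlled converters and the line dynamics.

We give such a condition for the controller and the aggregated areas of \cite{source}. It requires that the steady-state current drawn from the DC grid by each converter does not exceed $K^VK^\dr/(K^\omega+K^\dr)$, a quantity formed from the local gains. The equilibrium then attracts all states with positive converter voltages and frequencies above an optimal floor, whatever the line currents. If the condition fails, some of these states collapse. The stability theorem of \cite{source} follows by linearizing at no load. We extend the result to current-limited converters with a current margin and, separately and regionally, to nonlinear multi-machine areas. We also bound the static errors of the aggregated model without assuming uniform gains or neglecting DC losses.

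The proofs use shifted energy functions and equilibrium-independent passivity \cite{jaya,hines}. Logarithmic Bregman functions were used for DC microgrids in \cite{depersis}, and the positivity argument behind Lemma~\ref{lem:storage} is of the kind introduced by Zames and Falb \cite{zames}. Our main step is to apply such a function to a rescaled \emph{frequency}, which makes the dissipation inequality valid at every positive voltage.

Section~\ref{sec:prel} fixes the notation, and Section~\ref{sec:model} states the model and the objective. The main theorem is proved in Section~\ref{sec:main} and extended in Sections~\ref{sec:limit} and~\ref{sec:ac}. Section~\ref{sec:eq} bounds the static errors, Section~\ref{sec:ex} gives a numerical example, and Section~\ref{sec:disc} concludes.

\section{Preliminaries}
\label{sec:prel}

Let $\mathcal G$ be a connected graph on the vertices $1,\dots,N$, with parallel edges allowed, and let $\B$ be its incidence matrix. Given edge resistances $R=\diag(R_e)>0$, the weighted Laplacian is $\LR=\B R^{-1}\B^T$. The vector of ones is $\mathbf 1$, and $\mathbf e_i$ is the $i$th unit vector. If $D\ge0$ is diagonal and nonzero, then $\LR+D$ is positive definite. The effective resistance $R^{\text{eff}}_{ij}=(\mathbf e_i-\mathbf e_j)^T\LR^{\dagger}(\mathbf e_i-\mathbf e_j)$ satisfies, by the Cauchy--Schwarz inequality,
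\begin{equation}
(h_i-h_j)^2\le R^{\text{eff}}_{ij}\,h^T\LR h\qquad\forall h\in\mathbb R^N. \label{eq:reff}
\end{equation}
We write $f^\pm=\max(\pm f,0)$, entrywise for vectors. A star marks an equilibrium value and a bar the deviation from it, as in $\bar V=V-V^*$. A hat marks the deviation from a reference value, as in $\hat\omega_i=\omega_i-\omega^\rf$.

\section{Model and problem setup}
\label{sec:model}

The vertices $i=1,\dots,n$ of $\mathcal G$ carry converters. The remaining vertices, if any, are DC junctions or interior nodes of lines divided into $\pi$-sections. The voltages $V_k$ and the line currents $J_e$ obey
\begin{equation}
C_k\dot V_k=-(\B J)_k+I_k,\qquad L_e\dot J_e=(\B^TV)_e-R_eJ_e, \label{eq:dc}
\end{equation}
where $C_k>0$ and $L_e\ge0$. The current injected by converter $i$ is $I_i$, and $I_k=0$ for $k>n$. If $L_e=0$, then $J_e$ is determined by $V$ and is not a state. The grid of \cite{source} is the case $N=n$ with all $L_e=0$.

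As in \cite{source}, AC area $i$ is represented by one swing equation,
\begin{equation}
m_i\dot\omega_i=-K_i^\dr\hat\omega_i+P_i^\nom+P_i^m-P_i^\inj, \label{eq:swing}
\end{equation}
with inertia $m_i>0$, droop gain $K_i^\dr>0$, nominal net generation $P_i^\nom$ and constant disturbance $P_i^m$. The converters are instantaneous and lossless, so
\begin{equation}
P_i^\inj=V_iI_i. \label{eq:power}
\end{equation}
We use \eqref{eq:power} without approximation. Let $P_i^\dr=-K_i^\dr\hat\omega_i$ and $P^\avg=\frac1n\sum_iP_i^m$. The control objective is that of \cite{source}.

\begin{objective}
\label{obj}
The state should converge, and for given tolerances $e^\dr$, $e^V$, $e^\omega$ its limit should satisfy
\[
|P_i^\dr+P^\avg|\le e^\dr,\qquad |V_i-V_i^\rf|\le e^V,\qquad |\hat\omega_i|\le e^\omega,\qquad i=1,\dots,n.
\]
\end{objective}

\section{Decentralized MTDC control}
\label{sec:main}

The controller of \cite{source} is
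\begin{equation}
P_i^\inj=P_i^\nom+K_i^\omega\hat\omega_i+K_i^V(V_i^\rf-V_i),\qquad K_i^\omega,K_i^V>0. \label{eq:ctrl}
\end{equation}
Any mismatch between nominal generation and nominal injection is included in $P_i^m$. Define the constants
\[
\alpha_i=\frac{K_i^\omega}{K_i^\omega+K_i^\dr},\qquad b_i=\alpha_iK_i^V,\qquad \kappa_i=(1-\alpha_i)K_i^V,\qquad \tau_i=\frac{m_i}{K_i^\omega+K_i^\dr},
\]
\begin{equation}
p_i=P_i^\nom+\kappa_iV_i^\rf+\alpha_iP_i^m, \label{eq:p}
\end{equation}
and two affine rescalings of the frequency,
\[
x_i=P_i^\nom+K_i^VV_i^\rf+K_i^\omega\hat\omega_i,\qquad z_i=\frac{x_i-p_i}{b_i}.
\]
For any converter current, \eqref{eq:swing} and \eqref{eq:power} read
\begin{equation}
K_i^V\tau_i\dot z_i=p_i-\kappa_iz_i-V_iI_i. \label{eq:z}
\end{equation}
Under \eqref{eq:ctrl}, the closed-loop system consists of \eqref{eq:dc} and
\begin{equation}
I_i=\frac{x_i}{V_i}-K_i^V,\qquad \tau_i\dot x_i=-x_i+p_i+b_iV_i. \label{eq:cl}
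\end{equation}
The last equation is equivalent to $\tau_i\dot z_i=V_i-z_i$. The state space is given by $V_i>0$ for $i\le n$. We say that a solution \emph{collapses} if its maximal interval of existence is finite. The equilibria are given by
\begin{equation}
z_i^*=V_i^*,\qquad p_i=V_i^*(\kappa_i+I_i^*),\qquad \LR V^*=I^*,\qquad J^*=R^{-1}\B^TV^*, \label{eq:equil}
\end{equation}
and do not depend on the inertias, capacitances or inductances. Let
\[
\Omega=\{V_i>0\text{ and }x_i>0\text{ for }i=1,\dots,n\}.
\]
The condition $x_i>0$ is the frequency floor $\hat\omega_i>-(P_i^\nom+K_i^VV_i^\rf)/K_i^\omega$. The line currents and the remaining voltages are unrestricted in $\Omega$. We can now state the main result.

\begin{theorem}
\label{th:main}
Consider the system \eqref{eq:dc}, \eqref{eq:cl}.
\begin{enumerate}
\item[(i)] If $p_i>0$ for all $i$, there is exactly one equilibrium.
\item[(ii)] For any equilibrium, the following are equivalent.
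\begin{enumerate}
\item[(a)] For all $i$ we have $p_i\ge0$, that is, $I_i^*\ge-\kappa_i$.
\item[(b)] The equilibrium is locally exponentially stable and attracts every solution starting in $\Omega$.
\item[(c)] No solution starting in $\Omega$ collapses.
\item[(d)] The equilibrium is Lyapunov stable for every choice of the inductances.
\end{enumerate}
\item[(iii)] If $p_i>0$ for all $i$, every solution either converges to the equilibrium or collapses no later than
\[
T_0=\max_i\tau_i\ln\big(1+x_i(0)^-/p_i\big).
\]
\item[(iv)] For any initial frequencies with $x_i(0)<0$ for some $i$, there is an initial DC state from which the solution collapses.
\end{enumerate}
\end{theorem}

The proof uses three lemmas. The first shows that a solution can collapse only if a converter voltage approaches zero.

\begin{lemma}
\label{lem:growth}
On its interval of existence, every solution satisfies $\|x\|\le c(1+t)$ and $\|V\|+\|J\|\le c\sqrt{1+t}$, with $c$ uniform over bounded sets of initial states. If $J$ is bounded and $x_i$ has a positive lower bound on $[t_0,T)$, where $T\le\infty$, then $V_i$ has a positive lower bound there.
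\end{lemma}
\begin{proof}
The energy $H=\frac12\sum_kC_kV_k^2+\frac12\sum_eL_eJ_e^2$ satisfies
\begin{equation}
\dot H=\sum_{i\le n}(x_i-K_i^VV_i)-J^TRJ. \label{eq:H}
\end{equation}
Hence $\frac{d}{dt}(H+\sum_i\tau_ix_i)\le\sum_i(p_i-\kappa_iV_i)\le\sum_i|p_i|$. Moreover $x_i\ge\min(x_i(0),p_i)$ by \eqref{eq:cl}. This gives the bounds, since the currents with $L_e=0$ are linear in $V$. Under the last hypothesis, $C_i\dot V_i=x_i/V_i-K_i^V-(\B J)_i$ is positive whenever $V_i$ is below a fixed positive threshold.
\end{proof}

\begin{lemma}
\label{lem:collapse}
Let $V(0)=\varepsilon\mathbf 1$ and $J(0)=0$, and fix $x_j(0)$ for $j\ne i$. Suppose either that $x_i(0)<0$ is fixed, or that $p_i<0$ and $x_i(0)=\varepsilon$. Then the solution collapses for all sufficiently small $\varepsilon>0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:growth}, $x$ and $\dot x$ are bounded for $t\le1$, uniformly in $\varepsilon\le1$. By \eqref{eq:H}, $H\le c'(\varepsilon^2+t)$ there. So there is a $t_1>0$ such that, for all small $\varepsilon$ and all $t\le t_1$ at which the solution exists, $|(\B J)_i|\le K_i^V/2$. After decreasing $t_1$, we also have $x_i\le0$ in the first case and $p_i+b_iV_i\le p_i/2$ in the second.

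In the first case put $t_2=0$. In the second case $\tau_i\dot x_i\le p_i/2$ whenever $x_i\ge0$, so $x_i\le0$ from the time $t_2=2\tau_i\varepsilon/|p_i|$ on. If the solution existed on $[0,t_1]$, then in both cases $V_i(t_2)=O(\sqrt\varepsilon)$ and $C_i\dot V_i\le-K_i^V/2$ on $[t_2,t_1]$. For small $\varepsilon$ this contradicts $V_i(t_1)>0$.
\end{proof}

Now fix an equilibrium. For continuous functions $\lambda_i$ on $(0,\infty)$, consider
\begin{equation}
W=\bar H+\sum_{i\le n}K_i^V\tau_i\int_{V_i^*}^{z_i}\lambda_i(s)\,ds,\qquad
\bar H:=\frac12\sum_kC_k\bar V_k^2+\frac12\sum_eL_e\bar J_e^2. \label{eq:W}
\end{equation}
By \eqref{eq:dc} and \eqref{eq:z},
\begin{equation}
\dot W=-\bar J^TR\bar J+\sum_{i\le n}E_i,\qquad E_i=\lambda_i(z_i)(p_i-\kappa_iz_i-V_iI_i)+\bar V_i\bar I_i. \label{eq:Wdot}
\end{equation}

\begin{lemma}
\label{lem:storage}
Let $\lambda_i^0(z)=\alpha_i(1-V_i^*/z)$. If $\lambda_i=\lambda_i^0$, $z_i>0$, $V_i>0$ and $I_i$ is given by \eqref{eq:cl}, then
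\begin{equation}
E_i=-\frac{p_i(V_i-V_i^*)^2}{V_iV_i^*}-\frac{b_iV_i^*(V_i-z_i)^2}{V_iz_i}. \label{eq:key}
\end{equation}
\end{lemma}
\begin{proof}
We drop the index. From $x=p+bz$, $K^V=b+\kappa$ and \eqref{eq:equil},
\[
p-\kappa z-VI=K^V(V-z),\qquad \bar I=p\Big(\frac1V-\frac1{V^*}\Big)-b\,\frac{V-z}{V}.
\]
Therefore
\[
E=-\frac{p\bar V^2}{VV^*}+b(V-z)\Big[\Big(1-\frac{V^*}{z}\Big)-\Big(1-\frac{V^*}{V}\Big)\Big],
\]
which is \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Part (i).} By \eqref{eq:equil}, the equilibrium voltages are the critical points of
\[
\Phi(V)=\tfrac12V^T\LR V+\sum_{i\le n}(\kappa_iV_i-p_i\ln V_i),
\]
whose Hessian is positive definite. On a sublevel set, the sum confines $V_1,\dots,V_n$ to a compact subset of $(0,\infty)$, and the quadratic term bounds all voltage differences. So $\Phi$ attains its minimum and has no other critical point.

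\emph{(a) implies (b).} Take a solution starting in $\Omega$. Since $\tau_i\dot x_i\ge-x_i$, we have $x_i(t)\ge x_i(0)e^{-t/\tau_i}$. By Lemma~\ref{lem:growth}, the solution exists for all $t\ge0$.

We first show that each $z_i$ is eventually positive. We have
\begin{equation}
\tau_ie^{t/\tau_i}z_i(t)=\tau_iz_i(0)+\int_0^te^{s/\tau_i}V_i(s)\,ds, \label{eq:zint}
\end{equation}
so $z_i$ stays positive once it is positive. If $p_i=0$, then $z_i=x_i/b_i>0$. Suppose that $p_i>0$ and $z_i\le0$ for all $t$. Then $x_i\le p_i$, and $\int_0^\infty e^{s/\tau_i}V_i\,ds<\infty$ by \eqref{eq:zint}. Consider the identity
\[
\frac{d}{dt}\Big(\tfrac12C_iV_i^2+\tau_ix_i\Big)=p_i-V_i\big(\kappa_i+(\B J)_i\big).
\]
Its last term is integrable, because $\|J\|=O(\sqrt{1+t})$. Hence $\frac12C_iV_i^2+\tau_ix_i\to\infty$, and so $V_i\to\infty$. This contradicts the integrability of $V_i$.

Thus $W$ with $\lambda_i=\lambda_i^0$ is defined from some time on. Its $i$th integral term is
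\[
b_i\tau_i\big(z_i-V_i^*-V_i^*\ln(z_i/V_i^*)\big),
\]
which is nonnegative and tends to infinity as $z_i\to0$ or $z_i\to\infty$. By Lemma~\ref{lem:storage}, $\dot W\le0$. So $V$ and $J$ are bounded, and each $z_i$ stays in a compact subset of $(0,\infty)$. Since $x_i\ge b_iz_i$, Lemma~\ref{lem:growth} bounds $V_i$ away from zero. The trajectory therefore has a nonempty, compact, invariant limit set in the state space, and $\dot W=0$ on this set.

Since $\sum_iI_i^*=0$, we have $\sum_ip_i/V_i^*=\sum_i\kappa_i>0$, so some $p_j$ is positive. On the limit set, $\bar J=0$, $\bar V_j=0$ and $z_i=V_i$ for all $i$. By invariance and \eqref{eq:dc}, $\B^T\bar V=0$, and connectivity gives $\bar V=0$. The limit set is thus the equilibrium.

For the linearized system, $\bar I_i=b_i(\bar z_i-\bar V_i)/V_i^*-p_i\bar V_i/(V_i^*)^2$. The positive definite quadratic form $\bar H+\sum_ib_i\tau_i\bar z_i^2/(2V_i^*)$ has derivative
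\[
-\bar J^TR\bar J-\sum_{i\le n}\Big(\frac{p_i\bar V_i^2}{(V_i^*)^2}+\frac{b_i(\bar V_i-\bar z_i)^2}{V_i^*}\Big).
\]
The same invariance argument shows that the Jacobian is Hurwitz. This proves (b).

\emph{The other implications.} Clearly (b) implies (c), and (c) implies (a) by the second case of Lemma~\ref{lem:collapse}. Condition (a) does not involve the inductances, so it implies (d) through (b). Finally, suppose that $p_i<0$, and set all $L_e=1/\varepsilon$. As $\varepsilon\to0$, the Jacobian in the coordinates $(V,x,J)$ tends to a matrix whose $J$-rows vanish. The spectrum of this limit contains that of its $(V_i,x_i)$-block
\begin{equation}
A_i=\begin{bmatrix}-x_i^*/\big(C_i(V_i^*)^2\big)&1/(C_iV_i^*)\\ b_i/\tau_i&-1/\tau_i\end{bmatrix},\qquad \det A_i=\frac{\kappa_i+I_i^*}{C_i\tau_iV_i^*}<0. \label{eq:block}
\end{equation}
This block has a positive eigenvalue. By continuity of eigenvalues, the equilibrium is unstable for small $\varepsilon$. So (d) implies (a).

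\emph{Parts (iii) and (iv).} By \eqref{eq:cl}, $x_i(t)\ge p_i+(x_i(0)-p_i)e^{-t/\tau_i}$. If all $p_i>0$, a solution that exists beyond $T_0$ therefore enters $\Omega$, and converges by (ii). Part (iv) is the first case of Lemma~\ref{lem:collapse}.
\end{proof}

\begin{remark}
Let $N=n$, $L_e=0$, $P^\nom=P^m=0$ and $V_i^\rf=V^\nom>0$. Then $p_i=\kappa_iV^\nom>0$ for all positive gains, and the Jacobian at the equilibrium is the system matrix of \cite{source}. Theorem~\ref{th:main} therefore contains Theorem~1 of \cite{source}.
\end{remark}

\begin{remark}
If (a) fails, the equilibrium may still be locally stable for particular inductances. However, stability for all positive gains is lost in every loaded grid, even a resistive one. Take a nonconstant $V^*>0$ such that $I^*=\LR V^*$ vanishes outside the converters. With $V_i^\rf=V_i^*$, $P_i^\nom=V_i^*I_i^*$ and $P^m=0$, this is an equilibrium for all gains. A number $s>0$ is an eigenvalue of the Jacobian if the symmetric matrix
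\[
Y(s)=s\diag(C_k)+\B\diag\Big(\frac1{R_e+sL_e}\Big)\B^T+\sum_{i\le n}\frac{1}{V_i^*}\Big(\kappa_i+I_i^*+\frac{b_i\tau_is}{1+\tau_is}\Big)\mathbf e_i\mathbf e_i^T
\]
is singular. This matrix is positive definite for large $s$, while
\[
\mathbf 1^TY(0)\mathbf 1=\sum_{i\le n}\frac{\kappa_i}{V_i^*}-\sum_{e=(k,l)}\frac{(V_k^*-V_l^*)^2}{R_eV_k^*V_l^*}
\]
is negative when the gains $K_i^V$ are small. The equilibrium is then unstable.
\end{remark}

\section{Converters with current limits}
\label{sec:limit}

In a large transient, \eqref{eq:cl} may ask for more current than a converter can carry. Given limits $M_i>0$, we replace the current in \eqref{eq:cl}, for $x_i>0$, by
\begin{equation}
I_i=\begin{cases}M_i,&V_i\le x_i/(K_i^V+M_i),\\ \max\big(-M_i,\;x_i/V_i-K_i^V\big),&\text{otherwise.}\end{cases} \label{eq:sat}
\end{equation}
For $V_i>0$ this is the commanded current clipped to $[-M_i,M_i]$. Large line currents can now push $V_i$ through zero, and \eqref{eq:sat} continues the limiter by the constant $M_i$ there. This convention does not affect solutions whose converter voltages stay positive. The system \eqref{eq:dc}, \eqref{eq:z}, \eqref{eq:sat} is locally Lipschitz on the set where all $x_i>0$.

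\begin{theorem}
\label{th:sat}
Suppose that an equilibrium \eqref{eq:equil} satisfies, for all $i$,
\begin{equation}
-\min\Big(\kappa_i,\;M_i\,\frac{\kappa_i+(1-\alpha_i)M_i}{\kappa_i+(1+\alpha_i)M_i}\Big)<I_i^*<M_i. \label{eq:margin}
\end{equation}
Then it is a locally exponentially stable equilibrium of \eqref{eq:dc}, \eqref{eq:z}, \eqref{eq:sat}. It attracts every solution with $x_i(0)>0$ for all $i$, for arbitrary initial voltages and line currents.
\end{theorem}

\begin{proof}
By \eqref{eq:margin}, $p_i>0$ and $|I_i^*|<M_i$. The limits are inactive near the equilibrium, so local exponential stability follows from Theorem~\ref{th:main}. We now drop the index and use \eqref{eq:W} with the truncated function
\[
\lambda=\min(\lambda^0,\mu),\qquad \mu=1-|I^*|/M>0.
\]
We have
\begin{equation}
\frac{M-I^*}{\kappa+M}<\frac{\mu}{\alpha}. \label{eq:mu}
\end{equation}
Indeed, for $I^*\ge0$ this says $\alpha M<\kappa+M$, and for $I^*<0$ it rearranges to the bound given by the second entry of the minimum in \eqref{eq:margin}. We claim that $E<0$ for all $z>0$ and all real $V$, unless $z=V=V^*$.

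Suppose first that $V>0$ and $I=x/V-K^V\in[-M,M]$, so that $E=\lambda K^V(V-z)+\bar V\bar I$. If $\lambda=\lambda^0$ or $V\ge z$, then $E$ is at most the right side of \eqref{eq:key}, and the claim holds. Otherwise $\lambda=\mu$ and $V<z$, and the claim is clear unless $\bar V\bar I>0$. In that case we use the identities
\[
b(z-V)=V\bar I+(\kappa+I^*)\bar V=V^*\bar I+(\kappa+I)\bar V.
\]
The first shows that $\bar V$ and $\bar I$ are both positive. The second then gives $b(z-V)\ge(\kappa+I)\bar V>0$. Since $K^V=b/\alpha$,
\[
E\le(\kappa+I)\bar V\Big(\frac{I-I^*}{\kappa+I}-\frac\mu\alpha\Big).
\]
The quotient $(I-I^*)/(\kappa+I)$ increases with $I$, and $I\le M$. So $E<0$ by \eqref{eq:mu}.

Suppose next that $I=\pm M$. For fixed $z$, the function $E$ is affine in $V$ with slope $\pm(1-\lambda)M-I^*$, and $(1-\lambda)M\ge|I^*|$. Thus $E$ is nondecreasing on the half-line $V\le x/(K^V+M)$, where $I=M$. It is nonincreasing on the half-line $V\ge x/(K^V-M)$, where $I=-M$; this half-line occurs only if $M<K^V$. In both cases $E$ is largest at the endpoint, where it is negative by the previous paragraph. This proves the claim.

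It remains to reach the set where $z>0$. Let $0<x\le p$. If $VI>0$, then $V>0$ and $0<I\le x/V-K^V$, so
\[
VI\le\frac{xI}{K^V+I}\le\frac{pM}{K^V+M}.
\]
Whatever the sign of $VI$, \eqref{eq:z} now gives $\tau\dot z\ge p/(K^V+M)$. Hence $x\ge\min(x(0),p)$ at all times. Since the converter currents are bounded, the vector field grows at most linearly, and the solution exists for all $t\ge0$. Each $z_i$ becomes positive in finite time and stays positive.

The sublevel sets of $W$ are compact subsets of the set where all $z_i>0$, and $\dot W\le0$ there. Equality forces $\bar J=0$ and $z_i=V_i=V_i^*$ for $i\le n$. The invariance argument in the proof of Theorem~\ref{th:main} completes the proof.
\end{proof}

\section{Multi-machine AC areas}
\label{sec:ac}

We return to the controller \eqref{eq:ctrl} without limits. Each area is now a connected, lossless network of generators with constant voltage magnitudes and one converter. We number the generators so that converter $i$ is attached to generator $i$. Let $\B_\ac$ be the incidence matrix of all AC lines, $\beta_\ell>0$ their coupling strengths, and $\eta\in\operatorname{range}\B_\ac^T$ the angle differences. We replace \eqref{eq:swing} by
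\begin{equation}
\dot\eta=\B_\ac^T\hat\omega,\qquad m_k\dot\omega_k=-K_k^\dr\hat\omega_k+P_k^\nom+P_k^m-\big(\B_\ac\diag(\beta)\sin\eta\big)_k-P_k^\inj, \label{eq:ac}
\end{equation}
where $m_k,K_k^\dr>0$, and $P_k^\inj=0$ for $k>n$. The constants $b_i$ and $\kappa_i$ are formed with the droop gain of generator $i$ alone.

Fix an equilibrium with $|\eta_\ell^*|<\pi/2$ for all $\ell$. We use the classical energy function of each area, on the set of angles considered in \cite{vu}:
\[
U_i=\frac12\sum_{k\text{ in area }i}m_k\bar\omega_k^2+\sum_{\ell\text{ in area }i}\beta_\ell\int_{\eta_\ell^*}^{\eta_\ell}(\sin s-\sin\eta_\ell^*)\,ds.
\]
With weights modeled on those of \cite{source}, let
\[
W_\ac=\bar H+\sum_{i\le n}a_iU_i,\qquad a_i=\frac{K_i^\omega}{K_i^VV_i^*},\qquad \gamma_i=\frac{x_i^*}{b_iV_i^*}=1+\frac{\kappa_i+I_i^*}{b_i}.
\]
Put $\vartheta_i=2\sqrt{\gamma_i-1}/\gamma_i$ if $1<\gamma_i\le2$, and $\vartheta_i=1$ if $\gamma_i>2$. Finally, put $\psi_\ell=2\cos\eta_\ell^*-(\pi-2|\eta_\ell^*|)\sin|\eta_\ell^*|>0$.

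\begin{theorem}
\label{th:ac}
Consider an equilibrium of \eqref{eq:dc}, \eqref{eq:power}, \eqref{eq:ctrl}, \eqref{eq:ac} with all $|\eta_\ell^*|<\pi/2$. If $I_i^*>-\kappa_i$ for all $i$, the equilibrium is asymptotically stable. It attracts every state with positive converter voltages, $|\eta_\ell+\eta_\ell^*|<\pi$ for all $\ell$, and
\[
W_\ac<c^*:=\min_{i\le n}\,a_i\min\Big(\frac{m_i}{2}\Big(\frac{\vartheta_ix_i^*}{K_i^\omega}\Big)^2,\;\min_{\ell\text{ in area }i}\beta_\ell\psi_\ell\Big).
\]
Conversely, if $I_i^*<-\kappa_i$ for some $i$ and all $L_e>0$, the equilibrium is unstable when $m_i$ and $C_i$ are multiplied by a sufficiently small common factor.
\end{theorem}

\begin{proof}
By \eqref{eq:ac} and \eqref{eq:ctrl},
\[
\dot U_i=-\sum_{k\text{ in area }i}K_k^\dr\bar\omega_k^2-\bar\omega_i(K_i^\omega\bar\omega_i-K_i^V\bar V_i).
\]
Put $u_i=K_i^\omega\bar\omega_i/x_i^*$ and $v_i=V_i/V_i^*$, so that $x_i=x_i^*(1+u_i)$. Then
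\[
\dot W_\ac=-\bar J^TR\bar J-\sum_{i\le n}a_i\sum_{k\ne i\text{ in area }i}K_k^\dr\bar\omega_k^2+\sum_{i\le n}x_i^*F_i,
\]
where, dropping the index,
\[
F=(v-1)\Big(\frac{1+u}{v}-1\Big)+u(v-1)-\gamma u^2=2-(1-u)v-\frac{1+u}{v}-\gamma u^2.
\]
For $|u|<1$ and every $v>0$, the inequality of arithmetic and geometric means gives
\[
F\le2-2\sqrt{1-u^2}-\gamma u^2=u^2\Big(\frac{2}{1+\sqrt{1-u^2}}-\gamma\Big).
\]
This is negative for $0<|u|<\vartheta$. For $u=0$ we have $F=-(v-1)^2/v$.

On the interval $|\eta_\ell+\eta_\ell^*|<\pi$, the difference $\sin\eta_\ell-\sin\eta_\ell^*$ has the sign of $\bar\eta_\ell$. So the corresponding integral in $U_i$ is positive for $\bar\eta_\ell\ne0$, and the smaller of its values at the two endpoints is $\psi_\ell$. In the stated region all terms of $W_\ac$ are therefore nonnegative, $|u_i|\le\vartheta_i\sqrt{W_\ac/c^*}<\vartheta_i$, and $\dot W_\ac\le0$. This proves Lyapunov stability. A solution starting in the region is bounded, its angles stay away from the endpoints, and $x_i\ge x_i^*(1-\sqrt{W_\ac(0)/c^*})>0$. As in Lemma~\ref{lem:growth}, each $V_i$ is bounded away from zero.

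On the limit set, $\bar\omega=0$, $\bar J=0$ and $\bar V_i=0$ for $i\le n$. By invariance, $\bar V=0$ and $\B_\ac\diag(\beta)(\sin\eta-\sin\eta^*)=0$. Since $\bar\eta\in\operatorname{range}\B_\ac^T$, we get $\sum_\ell\beta_\ell\bar\eta_\ell(\sin\eta_\ell-\sin\eta_\ell^*)=0$, and hence $\bar\eta=0$.

For the converse, let $\varepsilon$ be the common factor. As $\varepsilon\to0$, the Jacobian multiplied by $\varepsilon$ tends to a matrix whose only nonzero rows are those of $V_i$ and $x_i$. Its $(V_i,x_i)$-block is \eqref{eq:block}, which has a positive eigenvalue.
\end{proof}

\section{Equilibrium analysis}
\label{sec:eq}

We now locate the equilibrium of the aggregated system \eqref{eq:dc}, \eqref{eq:cl}. The gains may differ between the areas. We assume that the reference values form a DC power flow which satisfies the stability condition strictly.

\begin{assumption}
\label{ass:ref}
The voltages $V_i^\rf>0$ extend to a vector $V^\rf\in\mathbb R^N$ with $(\LR V^\rf)_i=P_i^\nom/V_i^\rf$ for $i\le n$ and $(\LR V^\rf)_k=0$ for $k>n$. Moreover, $g_i:=\kappa_i+P_i^\nom/V_i^\rf>0$ for $i\le n$.
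\end{assumption}

Define, with $f_k=0$ for $k>n$,
\[
w_i=\frac{\alpha_iP_i^m}{g_i},\qquad f_i=\frac{\alpha_iP_i^m}{V_i^\rf},\qquad \Delta=\max_{i,j\le n}R_{ij}^{\text{eff}}\cdot\max\big(\|f^+\|_1,\|f^-\|_1\big).
\]
If all $p_i>0$, the equation $\sum_ip_i/(V_i^\rf+v)=\sum_i\kappa_i$ has exactly one root $v_0>-\min_{i\le n}V_i^\rf$, since its left side decreases from infinity to zero.

\begin{theorem}
\label{th:eq}
Let Assumption~\ref{ass:ref} hold, and let $p_i>0$ for all $i$. Then every deviation $V_i^*-V_i^\rf$, $i\le n$, lies in
\[
\mathcal S=\big[\min_jw_j,\;\max_jw_j\big]\cap[v_0-\Delta,\;v_0+\Delta].
\]
All solutions starting in $\Omega$ satisfy Objective~\ref{obj} with
\[
e^V=\max_{v\in\mathcal S}|v|,\qquad e^\omega=\max_{i,\,v\in\mathcal S}\frac{|K_i^Vv+P_i^m|}{K_i^\omega+K_i^\dr},\qquad e^\dr=\max_{i,\,v\in\mathcal S}\big|\kappa_iv+(1-\alpha_i)P_i^m-P^\avg\big|.
\]
\end{theorem}

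\begin{remark}
\label{rem:compare}
The first interval involves only local data, and it is a single point when all $w_j$ agree. For uniform gains and equal reference voltages, $v_0=\alpha P^\avg/\kappa$, so that
\[
e^\dr\le(1-\alpha)\max_i|P_i^m-P^\avg|+\kappa\Delta.
\]
The first term is at most $2(1-\alpha)\max_i|P_i^m|$. The corresponding term stated in Theorem~2 of \cite{source} for the linear model has the factor $n-1$ in place of $2$.
\end{remark}

\begin{proof}
Let $\hat V=V^*-V^\rf$. We have $p_i=g_i(V_i^\rf+w_i)$, and by \eqref{eq:equil},
\begin{equation}
(\LR\hat V)_i=\frac{p_i}{V_i^*}-g_i=\frac{g_i(w_i-\hat V_i)}{V_i^*}\quad(i\le n),\qquad(\LR\hat V)_k=0\quad(k>n). \label{eq:hat}
\end{equation}
If $\hat V$ attains its maximum at a vertex $k>n$, it also does so at all neighbors of $k$. By connectivity, the maximum is attained at some converter $j$. There $(\LR\hat V)_j\ge0$, so $\hat V_j\le w_j$. The minimum is treated in the same way. This gives the first interval.

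Equation \eqref{eq:hat} can also be written as $(\LR+D)\hat V=f$, where $D$ is diagonal with $D_i=p_i/(V_i^*V_i^\rf)$ for $i\le n$ and $D_k=0$ for $k>n$. For distinct $i,j\le n$, let $h=(\LR+D)^{-1}(\mathbf e_i-\mathbf e_j)$. Since $\mathbf 1^TDh=0$, we have $\min_k h_k\le0\le\max_k h_k$. At a maximizer $k\ne i$, the terms $(\LR h)_k$ and $D_kh_k$ are nonnegative and their sum is nonpositive, so all neighbors of $k$ are maximizers. By connectivity, $h_i=\max_k h_k$. Likewise $h_j=\min_k h_k$. By \eqref{eq:reff},
\[
h_i-h_j=h^T(\LR+D)h\ge(h_i-h_j)^2/R_{ij}^{\text{eff}},
\]
so $h_i+|h_j|\le R_{ij}^{\text{eff}}$. It follows that
\[
\hat V_i-\hat V_j=h^Tf\le h_i\|f^+\|_1+|h_j|\,\|f^-\|_1\le\Delta.
\]
Since $\sum_ip_i/(V_i^\rf+\hat V_i)=\sum_i\kappa_i$, the root $v_0$ lies between the smallest and the largest of $\hat V_1,\dots,\hat V_n$. This gives the second interval.

Finally, \eqref{eq:swing} and \eqref{eq:ctrl} give $\hat\omega_i=(K_i^V\hat V_i+P_i^m)/(K_i^\omega+K_i^\dr)$ at the equilibrium, and hence $P_i^\dr=-\kappa_i\hat V_i-(1-\alpha_i)P_i^m$. Convergence follows from Theorem~\ref{th:main}.
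\end{proof}

\section{Numerical example}
\label{sec:ex}

We evaluate the above formulas for the three-terminal DC grid of \cite{source}, with aggregated areas and all quantities in per unit. The line resistances are $0.0015$, $0.0045$ and $0.0015$, and the gains are $K^\omega=501$ and $K^\dr=667$. We choose $K^V=20$ and $V_i^\rf=1$. Then $\alpha\approx0.429$ and $\kappa\approx11.42$.

Let $|P_i^\nom|\le1$. Then $p_i>0$ whenever $P_i^m\ge-24$, so the stability condition holds with a wide margin. For any inductances, the equilibrium attracts all states with positive converter voltages and $\hat\omega_i\ge-0.037$. With current limits $M_i=1$, Theorem~\ref{th:sat} applies whenever $-0.93\le I_i^*<1$.

Now let $P^\nom=0$, and increase the load of area 1 by $0.1$. The largest effective resistance is $0.0018$, so $\Delta\approx7.7\cdot10^{-5}$, while $v_0\approx-1.25\cdot10^{-3}$. By Theorem~\ref{th:eq}, every converter voltage settles between $1.17\cdot10^{-3}$ and $1.33\cdot10^{-3}$ below its reference, and $e^\dr\le0.039$. For comparison, the term of \cite{source} mentioned in Remark~\ref{rem:compare} is about $0.114$.

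\section{Discussion and Conclusions}
\label{sec:disc}

We have analyzed decentralized sharing of primary frequency reserves through an MTDC grid with the exact converter power balance. For aggregated areas, the local inequalities $I_i^*\ge-\kappa_i$ are equivalent to convergence from all of $\Omega$, to the absence of voltage collapse from $\Omega$, and to stability for all line inductances. They can be checked from \eqref{eq:p} without knowledge of the grid, and when all $p_i$ are positive an equilibrium is guaranteed to exist.

The two extensions are less complete. The margin \eqref{eq:margin} for current-limited converters is only shown to be sufficient. For multi-machine areas the threshold is sharp in the sense of Theorem~\ref{th:ac}, but the region of attraction is an inner estimate, and current limits are not included. Converter and turbine dynamics, measurement delays and areas with several converters are left for future work.

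\end{document}
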